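# How fast can acceleration be with very noisy gradients?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the optimal linear rate for minimizing strongly convex quadratics in high dimension from unbiased gradient estimates whose variance is at most $\sigma^2$ times the squared gradient norm. For every condition number $\kappa$ and every $\sigma>0$, the rate is the value of an extremal problem for Green's functions in the plane. Momentum methods with constant coefficients approach this rate under any such noise. No algorithm, however adaptive or randomized, exceeds it under isotropic Gaussian noise, which is therefore the worst case. As $\kappa\to\infty$, the exponent of a well-tuned AGNES method can be improved by at most the factor $(1+\sqrt2)/2<1.21$, at every noise level. We also show that the convex guarantee for AGNES is optimal up to a constant under the same Gaussian noise.

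## 1 Introduction

In overparametrized learning, gradient noise vanishes at the minimizers. A common model for this is *multiplicative noise*, with variance at most $\sigma^2\|\nabla f\|^2$. Gupta, Siegel and Wojtowytsch (2024) showed that their momentum method AGNES accelerates for every $\sigma$. It reaches accuracy $\varepsilon$ in $O((1+\sigma^2)\sqrt{L/\varepsilon})$ steps for convex functions and in $O((1+\sigma^2)\sqrt\kappa\,|\log\varepsilon|)$ steps for strongly convex ones.

One kind of noise makes the factor $1+\sigma^2$ unavoidable for a simple reason. An *erasure* oracle returns $(1+\sigma^2)\nabla f$ with probability $1/(1+\sigma^2)$ and zero otherwise, so most queries are wasted. This example does not identify the best possible rate. It also says nothing about the isotropic Gaussian noise in the strongly convex experiments of Gupta et al. (2024, Appendix A.1). There, every answer carries information, and $n$ answers can depend on $n$ powers of the Hessian. For additive noise, the costs of conditioning and of variance add up, and one might hope for the same here.

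We show that Gaussian noise is in fact the hardest multiplicative noise on quadratics, and we find its exact cost. Our results are as follows.

1. Under isotropic Gaussian noise, no algorithm improves the convex guarantee of AGNES by more than a constant factor, even if it sees exact function values and gradient norms.
2. For strongly convex quadratics, we characterize the optimal exponent $\gamma^*(\kappa,\sigma)$ exactly. It is the same for isotropic Gaussian noise as for the whole class of multiplicative noise.
3. For $\kappa\to\infty$, we bound $\gamma^*$ explicitly within a factor $(1+\sqrt2)/2$. AGNES approaches the lower end of this range.
4. For large $\kappa$ and $\sigma$, Gaussian noise costs at least $1.65$ times as many iterations as erasures of the same variance.

The main new tool replaces the degree count in classical lower bounds. We show that the roots of a shifted residual polynomial are, after a Möbius map, the eigenvalues of a matrix whose Frobenius norm is limited by the noise.

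## 2 Literature Review

**Acceleration with multiplicative noise.** Upper bounds of the order above were obtained by Vaswani et al. (2019), Gupta et al. (2024), Hermant et al. (2024) and Yu et al. (2026). Kidambi et al. (2018) and Liu and Belkin (2020) prove negative results for specific momentum schemes. Mishkin et al. (2024) ask whether the linear dependence on $1+\sigma^2$ is tight. Erasures are the standard device for slowing down an arbitrary algorithm (Arjevani et al., 2023), and we claim no novelty for the order bound that they give.

**Lower bounds for general algorithms.** With exact gradients, Chebyshev polynomials govern the complexity of quadratic minimization (Nemirovsky, 1992). Randomized algorithms are treated by Simchowitz (2018) and Braverman et al. (2020). We use rotation invariance to turn an arbitrary algorithm into a span method with extra Gaussian vectors. This idea follows the block Krylov reduction of Chewi et al. (2023). Marsden et al. (2025) study isotropic additive noise, and Peng et al. (2026) hide directions in dense noise for non-convex finite sums. We know of no earlier matching lower bound for Gaussian multiplicative noise, and of no earlier determination of the optimal exponent.

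**Potential theory and control.** Designing stationary iterations by conformal mapping is classical (Eiermann et al., 1985). So is the $H^2$ criterion for mean-square stability (Willems and Blankenship, 1971). Our upper bound combines the two. Braslavsky et al. (2007) study related signal-to-noise limits for stabilizing a known linear system. To show that our bounds meet, we use a theorem of Hedenmalm and Shimorin (2002) on Hele-Shaw flow.

## 3 Lower Bounds and Optimal Rates

### 3.1 Assumptions

Fix $\sigma>0$. We work in the following setting.

1. The objective is $f(x)=\frac12\langle x-x^*,A(x-x^*)\rangle$ on $\mathbb R^m$, with $A$ positive definite and $x^*\ne0$. Thus $\inf f=0$. In the strongly convex case, the spectrum of $A$ lies in $\Sigma=[\mu,L]$, and $\kappa=L/\mu>1$.
2. A query at $x_t$ uses a fresh sample and returns $g_t$ with conditional mean $\nabla f(x_t)$ and conditional variance at most $\sigma^2\|\nabla f(x_t)\|^2$. *Isotropic noise* is the special case
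$$g_t=\nabla f(x_t)+\sigma\|\nabla f(x_t)\|\,\xi_t,\qquad \xi_t\sim\mathcal N(0,I/m).$$
3. An *algorithm* chooses $x_t$ as any measurable function of a random seed and of $g_s$, $f(x_s)$ and $\|\nabla f(x_s)\|$ for $s<t$. It knows $m,\mu,L,\sigma$. Its output after $n$ queries is $x_n$.

We say that a method *achieves the exponent* $\gamma$ if $\mathbb E[f(x_n)]\le C'e^{-2\gamma n}f(0)$ for all quadratics with spectrum in $\Sigma$, where $C'$ does not depend on $n$, $m$ or $f$. In the theorems below, $c$ and $C$ are positive universal constants.

### 3.2 The convex case

**Theorem 1 (Lower bound, convex case).** *Let $n\ge1$ and $m\ge1440\,n(n+1)$. For every algorithm there is an $L$-smooth convex quadratic $f$ such that, under isotropic noise, with probability at least $1/2$,*
$$f(x_n)\ge c\,L\|x^*\|^2\min\Big\{1,\frac{(1+\sigma^2)^2}{n^2}\Big\}.$$

Started at zero, AGNES has expected error at most $16L\|x^*\|^2(1+\sigma^2)^2/n^2$ (Gupta et al., 2024, Theorem 3). That guarantee is therefore optimal in all parameters at once. Theorem 1 is proved in Appendix B.

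### 3.3 The strongly convex case

Let $X=\widehat{\mathbb C}\setminus\Sigma$ be the Riemann sphere slit along the spectrum, and put
$$\psi_\lambda(z)=\frac{\lambda^2}{|\lambda-z|^2}.$$
Consider Jordan domains $\Omega$ with real-analytic boundary that are symmetric under conjugation, contain $0$ and $\infty$, and satisfy $\overline\Omega\subset X$. Write $G_\Omega>0$ for the Green's function of $\Omega$ evaluated at the pair $(0,\infty)$, and $\omega_\Omega$ for harmonic measure seen from $\infty$. Define
$$\gamma^*(\kappa,\sigma)=\sup\Big\{G_\Omega:\ \int_{\partial\Omega}\psi_\lambda\,d\omega_\Omega\le\frac1{\sigma^2}\ \text{ for all }\lambda\in\Sigma\Big\}.\tag{1}$$
We call the domains in (1) *admissible*. The domain $|z-R|>R-\mu/2$ is admissible for large $R$, so $\gamma^*>0$.

A *stationary method* is an iteration with fixed real weights,
$$x_0=0,\qquad x_{n+1}=x_n-\sum_{j=0}^n\eta_j\,g_{n-j}.\tag{2}$$
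The query points of AGNES with parameters $(\eta,\alpha,\rho)$ follow (2) with $\eta_0=\eta+\alpha\rho$ and $\eta_j=\alpha\rho^{j+1}$ for $j\ge1$.

**Theorem 2 (Optimal rate, strongly convex case).**

*(a) For every $\gamma<\gamma^*$, a stationary method with finitely many non-zero weights achieves the exponent $\gamma$ under all multiplicative noise of level $\sigma$.*

*(b) Let $n\ge1$ and $m\ge Cn^7$. For every algorithm there is a quadratic with spectrum in $\Sigma$ such that, under isotropic noise, with probability at least $1/2$,*
$$f(x_n)\ge\frac{c}{\kappa^2n^6}\,e^{-2\gamma^*(n+C)}f(0).$$

In particular, adaptivity, randomization, growing batches and exact function values do not improve the worst-case exponent. The next result makes the exponent explicit up to a small factor.

**Theorem 3 (Near-optimality of AGNES).** *For all $\kappa>1$ and $\sigma>0$,*
$$\gamma^*\le\frac{1+\sqrt2}{2}\cdot\frac1{\sigma^2\sqrt\kappa}.$$
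*For fixed $\sigma$ and $\theta=1-\sigma/\sqrt{1+\sigma^2}$,*
$$2\theta\le\liminf_{\kappa\to\infty}\sqrt\kappa\,\gamma^*\le\limsup_{\kappa\to\infty}\sqrt\kappa\,\gamma^*\le(1+\sqrt2)\,\theta.$$
*Moreover, for any $0<b<4\theta^2$, AGNES with*
$$\eta=\frac{2\theta(1-\theta)}L,\qquad\alpha=\frac bL,\qquad\rho=1-2\sqrt{b/\kappa}$$
*achieves the exponent $(1-o(1))\sqrt{b/\kappa}$ as $\kappa\to\infty$. With the parameters of Gupta et al. (2024, Theorem 4) and $\eta=1/(L(1+\sigma^2))$, it achieves $(1-o(1))/((1+\sigma^2)\sqrt\kappa)$. Both claims hold under all multiplicative noise of level $\sigma$.*

Theorems 2 and 3 are proved in Appendices C and D. The table gives the resulting iteration counts on quadratics in units of $\sigma^2\sqrt\kappa\,|\log\varepsilon|$, where $\varepsilon\to0$, then $\kappa\to\infty$, then $\sigma\to\infty$.

| Method | Noise | Iterations |
|---|---|---|
| AGNES, guarantee of Gupta et al. | any | $\le1$ |
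| AGNES, same parameters, Theorem 3 | any | $\le1/2$ |
| Every algorithm | isotropic | $\ge\sqrt2-1\approx0.414$ |
| Chebyshev iteration | erasures | $\le1/4$ |

**Remark 4 (Erasures are not the worst case).** Under erasures, one can run the Chebyshev iteration on the non-zero answers. After $k$ such answers, its relative error is at most $4\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^{2k}$. Averaging over the binomial law of $k$ gives the exponent $(2-o(1))/((1+\sigma^2)\sqrt\kappa)$, which is the last row of the table.

Our results have three limitations. We have no closed form for (1). The lower bounds need a dimension that grows with $n$. Finally, the lower bounds carry over to general smooth strongly convex functions, but the matching upper bound is proved only for quadratics.

### 3.4 Geometric Interpretation

Run a stationary method without noise on a scalar problem with complex curvature $z$. The domain $\Omega$ consists of the curvatures at which it converges more slowly than $e^{-nG_\Omega}$. For gradient descent, $\Omega$ is the exterior of a disc. With exact gradients, $\Omega$ only has to avoid $\Sigma$, and letting it fill $X$ gives the heavy ball method.

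Noise entering at curvature $\lambda$ produces later gradients, and these produce more noise. The gain around this loop is $\sigma^2\int\psi_\lambda\,d\omega_\Omega$, and (1) requires it to be at most one. This pushes $\partial\Omega$ away from the spectrum. The Lagrange multiplier of the constraint is a measure on $\Sigma$. Once normalized, it is the eigenvalue distribution of the hard Hessian. Isotropic noise distributes its energy according to that measure, which is why no other noise is worse.

# Appendix

## A Auxiliary results

Vectors in $\mathbb R^{n+1}$ are indexed by $t=0,\dots,n$. For a strictly lower triangular real matrix $K$ and a real vector $v$, put
$$p(z)=(I+zK)^{-1}v,\qquad Q(z)=zK(I+zK)^{-1}.$$
Both are polynomials in $z$ of degree at most $n$, and $Q(z)$ is strictly lower triangular. We write $Q_t(z)$ for its row $t$. For $\lambda>0$ and $\beta=1-z/\lambda$, we have $I+zK=(I+\lambda K)(I-\beta Q(\lambda))$. Hence
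$$p(z)=(I-\beta Q(\lambda))^{-1}p(\lambda)=p(\lambda)+\beta\,Q(\lambda)\,p(z).\tag{3}$$

### A.1 From algorithms to triangular matrices

**Lemma 5.** *Let $0<\delta<1$ and $N\le e^{10n}/4$. For $j=1,\dots,N$, fix eigenvalues $\lambda_j>0$, multiplicities $m_j\ge180n/\delta^2$ with sum $m$, and weights $\pi_j>0$ with sum one. For every algorithm there is a quadratic with this spectrum for which, under isotropic noise, the following holds with probability at least $1/2$.*

*We have $\|x^*\|\le2$, and $s_t:=\|\nabla f(x_t)\|>0$ for all $t\le n$. With $v_t=1/s_t$, there is a strictly lower triangular $K$ such that*
$$\sum_j\Big(\pi_j\lambda_j^2\,p_t(\lambda_j)^2+\sigma^2\frac{m_j}m\|Q_t(\lambda_j)\|^2\Big)\le\frac1{1-\delta}\qquad(0\le t\le n),\tag{4}$$
$$2f(x_n)\ge(1-\delta)\,s_n^2\sum_j\pi_j\lambda_j\,p_n(\lambda_j)^2.\tag{5}$$

*Proof.* **Set-up.** By averaging, it suffices to prove the claim for a random $f$. Let $A_0$ be diagonal with the given spectrum, and let $\Pi_j$ project onto its $j$-th eigenspace. Let $y^*$ have independent centered Gaussian coordinates, of variance $\pi_j/m_j$ in that eigenspace. For an independent Haar orthogonal matrix $O$, set $A=OA_0O^\top$ and $x^*=Oy^*$. With $y_t=O^\top x_t$, we realize the oracle as
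$$g_t=Og_t',\qquad g_t'=A_0(y_t-y^*)+\sigma s_t\xi_t.$$

**Step 1.** Condition on the seed, on $y^*$ and on all $\xi_t$. The run then uses $O$ only through the products $O^\top x_0,Og_0',O^\top x_1,\dots$, and each vector to be multiplied is determined by the earlier products. Before step $t$, these products fix $O$ on $V_t=\operatorname{span}\{y_i,g_i':i<t\}$. By invariance of Haar measure and induction on the number of products, $O$ remains uniform among the orthogonal maps with this restriction.

The component of $y_t$ orthogonal to $V_t$ is therefore zero or has a uniform direction in $V_t^\perp$. Without changing the law of the run, we generate this direction by projecting a fresh vector $\chi_t\sim\mathcal N(0,I/m)$. Then $y^*,\xi_0,\dots,\xi_n,\chi_0,\dots,\chi_n$ are independent, and
$$y_t\in\operatorname{span}\{\chi_0,\dots,\chi_t,\ g_0',\dots,g_{t-1}'\}.\tag{6}$$

**Step 2.** A standard Gaussian $m_j\times k$ matrix has smallest singular value at least $\sqrt{m_j}-\sqrt k-u$, except with probability $e^{-u^2/2}$ (Davidson and Szarek, 2001). Take $k=2n+3$ and $u=\sqrt{20n}$, so that $\sqrt k+u\le\frac\delta2\sqrt{m_j}$. With probability at least $3/4$, for all $j$ and all real coefficients,
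$$\Big\|\Pi_j\Big(ay^*+\sum_ib_i\xi_i+\sum_ic_i\chi_i\Big)\Big\|^2\ge(1-\delta)\Big(\pi_ja^2+\frac{m_j}m\big(\|b\|^2+\|c\|^2\big)\Big).\tag{7}$$
Also $\|y^*\|\le2$ with probability at least $3/4$, by Markov's inequality. Assume both events. Since (7) holds for all coefficients, we may apply it to coefficients that depend on the run.

**Step 3.** Suppose that $s_0,\dots,s_{t-1}>0$. For $i<t$, the vector $\Pi_1g_i'$ equals $\sigma s_i\Pi_1\xi_i$ plus a combination of the projections of $y^*$, of the $\chi$'s and of $\xi_0,\dots,\xi_{i-1}$. By (7), the vectors $y^*,\chi_0,\dots,\chi_t,g_0',\dots,g_{t-1}'$ are linearly independent. So $y_t\neq y^*$ by (6), and $s_t>0$.

**Step 4.** By (6), there are matrices $K$ and $B$, with $K$ strictly lower triangular, such that
$$\frac{y_t}{s_t}=-\sum_{i<t}K_{ti}\frac{g_i'}{s_i}+\sum_iB_{ti}\chi_i.$$
Let $Y,\Xi,W$ be the matrices with rows $(y_t-y^*)/s_t$, $\xi_t$ and $\chi_t$. Then $Y=-vy^{*\top}-K(YA_0+\sigma\Xi)+BW$, so
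$$Y\Pi_j=(I+\lambda_jK)^{-1}\big(-vy^{*\top}-\sigma K\Xi+BW\big)\Pi_j.$$
Applying (7) to row $t$ gives
$$\lambda_j^2\|Y_t\Pi_j\|^2\ge(1-\delta)\Big(\pi_j\lambda_j^2p_t(\lambda_j)^2+\sigma^2\frac{m_j}m\|Q_t(\lambda_j)\|^2\Big).$$
The identity $\sum_j\lambda_j^2\|Y_t\Pi_j\|^2=1$ now yields (4). The identity $2f(x_n)=s_n^2\sum_j\lambda_j\|Y_n\Pi_j\|^2$ yields (5). ∎

Note that $p_n(0)=1/\|\nabla f(x_n)\|$. Both lower bounds come from showing that this number cannot be large.

### A.2 A weighted count of roots

**Lemma 6.** *Let $\lambda>0$, $0<\delta<1$ and $w\in\mathbb C\setminus\{0\}$ satisfy $\|p(\lambda)\|\le\delta|w|$. Then, counting roots with multiplicity,*
$$\sum_{z:\ p_n(z)=w}\psi_\lambda(z)\le\frac{\|Q(\lambda)\|_F^2}{(1-\delta)^2}.$$

*Proof.* Write $Q=Q(\lambda)$, $a=p_n(\lambda)-w$ and $\beta=1-z/\lambda$, and let $e_n$ be the last coordinate vector. Since $\det(I-\beta Q)=1$, (3) and the matrix determinant lemma give
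$$\frac{p_n(z)-w}a=1+\frac\beta a\,e_n^\top Q(I-\beta Q)^{-1}p(\lambda)=\det(I-\beta Q'),\qquad Q'=\Big(I-\frac{p(\lambda)e_n^\top}a\Big)Q.$$
Thus the non-zero eigenvalues of $Q'$ are the numbers $\lambda/(\lambda-z)$, where $z$ runs over the roots. By Schur's inequality, their squared moduli sum to at most $\|Q'\|_F^2$. Since $|a|\ge(1-\delta)|w|$, the first factor of $Q'$ has operator norm at most $1/(1-\delta)$. ∎

## B Proofs: convex case

*Proof of Theorem 1.* **Set-up.** Scale so that $L=1$, and let $k=\min\{n,\lceil12n/\sigma^2\rceil+1\}$. Let $\lambda_1,\dots,\lambda_{k+1}\in(0,1)$ be the zeros of $\cos((k+1)\arccos(1-2\lambda))$. Differentiating this polynomial at zero gives $\sum_j1/\lambda_j=2(k+1)^2$.

Give $\lambda_j$ the multiplicity $720n$ and the weight $\pi_j=1/(4(k+1)^2\lambda_j)$. Add the eigenvalue $1$, with weight $1/2$ and all the remaining multiplicity, which is at least $m/2$. Apply Lemma 5 with $\delta=1/2$.

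**Step 1.** The eigenvalue $1$ in (4) gives $p_t(1)^2+\sigma^2\|Q_t(1)\|^2\le4$. Fix $z$ with $|1-z|\le2$, and put $U_t=1+4\sigma^{-2}\sum_{i<t}|p_i(z)|^2$. By (3) and Cauchy–Schwarz, $|p_t(z)|^2\le4U_t$. Hence $U_{t+1}\le(1+16/\sigma^2)U_t$, and
$$|p_n(z)|\le2e^{8n/\sigma^2}.$$
Let $P$ be the Taylor polynomial of $p_n$ of degree $k$ at $z=1$. If $k=n$, then $P=p_n$. Otherwise, Cauchy's estimates give $|p_n-P|\le2^{1-k}e^{8n/\sigma^2}\le1$ on $[0,1]$.

**Step 2.** Expand $P$ in the orthonormal Chebyshev polynomials for the arcsine law on $[0,1]$. Their squares at zero sum to $2k+1$, and Gauss quadrature at the $\lambda_j$ is exact for $P^2$. Therefore $P(0)^2\le2\sum_{j\le k+1}P(\lambda_j)^2$. With Step 1,
$$\frac1{s_n}=p_n(0)\le1+\sqrt{2(k+1)}+\Big(2\sum_{j\le k+1}p_n(\lambda_j)^2\Big)^{1/2}.$$

**Step 3.** Let $F=\sqrt{2f(x_n)}$. Smoothness gives $s_n\le F$, and (5) gives $s_n^2\sum_{j\le k+1}p_n(\lambda_j)^2\le8(k+1)^2F^2$. Multiplying the last display by $s_n$, we obtain $1\le7(k+1)F$. Since $\|x^*\|\le2$,
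$$f(x_n)\ge\frac{\|x^*\|^2}{392(k+1)^2}.$$
Finally, $k+1\le27\max\{1,n/(1+\sigma^2)\}$. ∎

## C Proofs: strongly convex case

### C.1 Stationary methods

For the method (2), define
$$H(w)=\sum_j\eta_jw^j,\qquad D_\lambda(w)=1-w+\lambda wH(w),\qquad T_\lambda(w)=\frac{\lambda wH(w)}{D_\lambda(w)}.$$
For a power series $F=\sum F_jw^j$, let $\|F\|_r^2=\sum|F_j|^2r^{2j}$. This is the mean of $|F|^2$ on the circle $|w|=r$.

**Lemma 7.** *Let $r>1$. Suppose that $H$ is holomorphic near the disc $|w|\le r$, that no $D_\lambda$ with $\lambda\in\Sigma$ vanishes on this disc, and that $\vartheta:=\sigma^2\sup_{\lambda\in\Sigma}\|T_\lambda\|_r^2<1$. Then (2) achieves the exponent $\log r$ under all multiplicative noise of level $\sigma$.*

*Proof.* Let $\varepsilon_n=g_n-\nabla f(x_n)$. As an identity of formal power series, (2) gives
$$\sum_n\nabla f(x_n)w^n=D_A(w)^{-1}\nabla f(x_0)-T_A(w)\sum_n\varepsilon_nw^n.$$
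The $\varepsilon_n$ are square-integrable martingale differences, so all cross terms vanish in expectation. The finite sums $S_N=\sum_{n\le N}r^{2n}\,\mathbb E\|\nabla f(x_n)\|^2$ therefore satisfy
$$S_N\le\sup_{\lambda\in\Sigma}\|1/D_\lambda\|_r^2\,\|\nabla f(x_0)\|^2+\vartheta S_N.$$
This bounds $S_N$ uniformly in $N$. Conclude with $2\mu f\le\|\nabla f\|^2\le2Lf$. ∎

*Proof of Theorem 2(a).* We may assume $\gamma>0$. Take an admissible $\Omega$ with $R:=e^{G_\Omega}>r:=e^\gamma$. Let $Z$ map the disc $|w|<R$ conformally onto $\Omega$, with $Z(0)=\infty$ and $Z(1)=0$. By the symmetry of $\Omega$, the holomorphic function
$$H(w)=-\frac{1-w}{wZ(w)}$$
has real coefficients. The function $D_\lambda=(1-w)(1-\lambda/Z)$ has no zeros, because $Z$ omits $\Sigma$ and has a simple zero at $w=1$.

Moreover, $T_\lambda=\lambda/(\lambda-Z)$, so $\|T_\lambda\|_R^2=\int\psi_\lambda\,d\omega_\Omega\le\sigma^{-2}$. Since $T_\lambda(0)=0$, we get $\sigma^2\|T_\lambda\|_r^2\le r^2/R^2<1$. The hypotheses of Lemma 7 thus hold. They persist when $H$ is replaced by a Taylor polynomial of high degree. ∎

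### C.2 Certificates and the lower bound

For a finite measure $\nu$ on $\Sigma$, put $\psi_\nu=\int\psi_\lambda\,d\nu(\lambda)$. A *certificate* is a pair $(\nu,h)$ in which $\nu\ge0$, the function $h$ is subharmonic on $X$, and
$$h\le\psi_\nu\ \text{ on }X,\qquad h(z)\le\log|z|+O(1)\ \text{ as }z\to0.$$
Its *value* is $\nu(\Sigma)/\sigma^2-h(\infty)$. Note that $h(\infty)\le\psi_\nu(\infty)=0$.

**Proposition 8.** *Theorem 2(b) holds with $\gamma^*$ replaced by the value $\Gamma$ of any certificate.*

*Proof.* **Set-up.** Let $\delta=1/(2n)$, $d=(L-\mu)/(5n^2)$ and $N=10n^3$. Partition $\Sigma$ into $N$ intervals of length $\delta d$. Let $\lambda_j$ be their right endpoints and $\nu_j$ their $\nu$-masses. If $m\ge Cn^7$, we can choose multiplicities with
$$m_j\ge180n/\delta^2,\qquad\nu(\Sigma)\,m_j/m\ge(1-\delta)\nu_j.$$
Apply Lemma 5 with $\pi_j=1/N$. Summing (4) over $t$ gives
$$\max_j\|p(\lambda_j)\|^2\le\frac{40n^4}{\mu^2},\qquad\sum_j\nu_j\|Q(\lambda_j)\|_F^2\le\frac{(n+1)\,\nu(\Sigma)}{(1-\delta)^2\sigma^2}.\tag{8}$$

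**Step 1.** Let $S=\sup_\Sigma\|p\|$. Markov's inequality for polynomials gives $\sup_\Sigma\|p^{(k)}\|\le(2n^2/(L-\mu))^kS$. By Taylor expansion,
$$\|p(z)-p(\lambda)\|\le(e^{2/5}-1)S\le S/2\qquad\text{for }\lambda\in\Sigma,\ |z-\lambda|\le d.$$
Together with (8), this gives $S\le13n^2/\mu$. Put $M=26n^3/\mu$. Then $S\le\delta M$, and $|p_n|<M$ within distance $d$ of $\Sigma$.

**Step 2.** Let $|w|=M$. Every root $z$ of $p_n=w$ has distance at least $d$ from $\Sigma$. Hence $\psi_\nu(z)\le(1+\delta)^2\sum_j\nu_j\psi_{\lambda_j}(z)$. By Lemma 6 and (8),
$$\sum_{p_n(z)=w}\psi_\nu(z)\le\frac{(1+\delta)^2(n+1)}{(1-\delta)^4}\cdot\frac{\nu(\Sigma)}{\sigma^2}\le(n+C)\frac{\nu(\Sigma)}{\sigma^2}.\tag{9}$$

**Step 3.** We claim that $p_n(0)\le Me^{(n+C)\Gamma}$. We may assume $p_n(0)>M$, so that $p_n$ has degree $\ell$ with $1\le\ell\le n$. Consider
$$U(w)=\sum_{p_n(z)=w}h(z).$$
As the push-forward of $h$ under a finite branched cover, $U$ is subharmonic on $\{|w|>S\}\cup\{\infty\}$, and $U(\infty)=\ell h(\infty)$. Near $w=p_n(0)$ we have $U(w)\le\log|w-p_n(0)|+O(1)$. The Poisson–Jensen formula on $|w|\ge M$ and (9) give
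$$\ell h(\infty)+\log\frac{p_n(0)}M\le\max_{|w|=M}U(w)\le(n+C)\frac{\nu(\Sigma)}{\sigma^2}.$$
The claim follows because $h(\infty)\le0$.

Thus $\|\nabla f(x_n)\|\ge M^{-1}e^{-(n+C)\Gamma}$. We finish with $f(x_n)\ge\|\nabla f(x_n)\|^2/(2L)$ and $f(0)\le2L$. ∎

### C.3 The two bounds meet

For any certificate $(\nu,h)$ and any domain $\Omega$ of the kind described before (1), the Poisson–Jensen formula gives
$$h(\infty)\le\int\psi_\nu\,d\omega_\Omega-G_\Omega.\tag{10}$$
Applied to admissible domains, this shows that **every certificate has value at least $\gamma^*$**. For the converse we need the following result.

**Theorem 9 (Hedenmalm and Shimorin, 2002).** *Let $\psi$ be real-analytic on the unit disc, with $\Delta\psi>0$ and $\log\Delta\psi$ subharmonic. For $t>0$, let $h_t$ be the largest subharmonic function with $h_t\le\psi$ and $h_t(w)\le t\log|w|+O(1)$ near zero. If all the sets $\{h_t<\psi\}$ are relatively compact in the disc, then each is a Jordan domain with real-analytic boundary.*

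These sets are the Hele-Shaw domains of the non-positively curved metric $\Delta\psi\,|dw|^2$, described through their obstacle problem. We also use the standard facts that $h_t$ exists, is continuous away from zero, and satisfies $\Delta h_t=2\pi t\delta_0$ in $\{h_t<\psi\}$.

**Proposition 10.** *For every $\epsilon>0$, there is a certificate of value at most $\gamma^*+\epsilon/\sigma^2$.*

*Proof.* Let $\nu_0$ be the uniform probability measure on $\Sigma$. For $\nu\ge\epsilon\nu_0$, let $h_\nu$ be the largest function for which $(\nu,h_\nu)$ is a certificate, and let $\Omega_\nu=\{h_\nu<\psi_\nu\}$.

**Step 1.** We check that Theorem 9 applies. Identify $X$ conformally with the unit disc, sending $z=0$ to $w=0$. Then
$$\Delta\psi_\nu=4\int\Big|\frac{d}{dw}\frac{\lambda}{\lambda-z(w)}\Big|^2d\nu(\lambda).$$
This is an integral of squared moduli of non-vanishing holomorphic functions. It is therefore positive, real-analytic and log-subharmonic.

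In the coordinate $z$, the density $4\int\lambda^2|z-\lambda|^{-4}d\nu_0$ is at least a constant times $\operatorname{dist}(z,\Sigma)^{-3}$ near $\Sigma$. By the Schwarz lemma, the density of hyperbolic area $dA_X$ is at most $4\operatorname{dist}(z,\Sigma)^{-2}$. Hence $\Delta\psi_\nu\,dA\ge c_0\,dA_X$ on all of $X$, for some $c_0>0$.

Given $t>0$, choose a centered disc $B$ with $c_0A_X(B)=2\pi t$. By radial symmetry, the function
$$\phi(w)=\frac{c_0}{2\pi}\int_B\log|w-w'|\,dA_X(w')-t\log|w|$$
is non-negative and vanishes outside $B$. The function $\psi_\nu-\phi$ competes in the definition of $h_t$, so $\{h_t<\psi_\nu\}\subset B$.

By Theorem 9, $\Omega_\nu$ is an analytic Jordan domain that is relatively compact in $X$. It contains $0$, and it is symmetric because $\psi_\nu$ is.

**Step 2.** If $\infty\notin\Omega_\nu$, we set $\omega_{\Omega_\nu}=\delta_\infty$ and $G_{\Omega_\nu}=0$. With this convention, (10) holds on $\Omega_\nu$ for every certificate, and it is an equality for $(\nu,h_\nu)$. Therefore
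$$F(\nu):=\frac{\nu(\Sigma)}{\sigma^2}-h_\nu(\infty)$$
is a supremum of weakly continuous affine functions of $\nu$. Since also $F(\nu)\ge\nu(\Sigma)/\sigma^2$, it attains its minimum on $\{\nu\ge\epsilon\nu_0\}$. Fix a minimizer $\nu$, and write $\Omega=\Omega_\nu$.

**Step 3.** Let $\chi$ be either $\delta_\lambda$ with $\lambda\in\Sigma$, or $\epsilon\nu_0-\nu$. In both cases $\nu+s\chi\ge\epsilon\nu_0$ for $0\le s\le1$. We claim that
$$\int\psi_\chi\,d\omega_\Omega\le\frac{\chi(\Sigma)}{\sigma^2}.\tag{11}$$

Let $k_0$ be the harmonic function on $\Omega$ with boundary values $\psi_\chi$. The boundary and the data are analytic, so $k_0$ extends harmonically beyond $\overline\Omega$. Fix $\epsilon'>0$. Then $k_0-\epsilon'<\psi_\chi$ on a thin neighborhood of $\partial\Omega$.

Take a smooth cutoff $0\le\varphi\le1$ that equals one near $\overline\Omega$ and has compact support in the union of $\Omega$ and this neighborhood. If $\infty\notin\overline\Omega$, require also $\varphi(\infty)=0$. Put
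$$k=\varphi\,(k_0-\epsilon')+(1-\varphi)\psi_\chi.$$
For small $s>0$, the pair $(\nu+s\chi,\ h_\nu+sk)$ is a certificate, for two reasons.

- We have $k\le\psi_\chi$ outside a compact subset of $\Omega$. On that subset, $\psi_\nu-h_\nu$ has a positive lower bound. So $h_\nu+sk\le\psi_{\nu+s\chi}$.
- The function $h_\nu+sk$ is subharmonic. Near $\overline\Omega$, the function $k$ is harmonic. Outside the support of $\varphi$, the sum equals $\psi_{\nu+s\chi}$. On the remaining compact set it equals $\psi_\nu+sk$, and $\Delta\psi_\nu$ has a positive lower bound there.

Minimality of $\nu$ now gives $k(\infty)\le\chi(\Sigma)/\sigma^2$. Since $k(\infty)\ge\int\psi_\chi\,d\omega_\Omega-\epsilon'$, the claim (11) follows.

**Step 4.** If $\infty\in\Omega$, then (11) with $\chi=\delta_\lambda$ shows that $\Omega$ is admissible. Otherwise $G_\Omega=0$. In either case, $G_\Omega\le\gamma^*$. Using (11) with $\chi=\epsilon\nu_0-\nu$, we conclude that
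$$F(\nu)=\frac{\nu(\Sigma)}{\sigma^2}-\int\psi_\nu\,d\omega_\Omega+G_\Omega\le\frac\epsilon{\sigma^2}+\gamma^*.\qquad∎$$

*Proof of Theorem 2(b).* Apply Proposition 8 to a certificate of value at most $\gamma^*+1/n$. ∎

## D Proof of Theorem 3: explicit bounds

### D.1 An explicit certificate

Let $\tau=\sqrt2-1$, so that $\tau^2+2\tau=1$. For $\zeta$ in the right half-plane, write $x=\operatorname{Re}\zeta$ and $R=|\zeta|^2$. For $0<q<1$, put
$$G_q(\zeta)=\log\Big|\frac{\zeta+q}{\zeta-q}\Big|=\operatorname{artanh}\frac{2qx}{R+q^2}.$$
Both $\operatorname{artanh}$ on $[0,1)$ and $R\mapsto1/(R+q^2)$ are convex. Their tangent lines at the point corresponding to $\zeta=1$ give
$$G_q(\zeta)-G_q(1)\ge\frac{2q}{(1-q^2)^2}\big[(2+q^2)x-xR-1-q^2\big].$$
Consequently, the function
$$\phi_q(\zeta)=G_q(\zeta)-G_q(1)+\frac{2q}{(1-q^2)^2}\Big[xR-(2+q^2)x+1+q^2+\frac{(R-2\tau x-\tau^2)^2}{4\tau}\Big]$$
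is non-negative and vanishes at $\zeta=1$. The bracket equals $R^2/(4\tau)$ plus a harmonic polynomial, because
$$(R-2\tau x-\tau^2)^2=R^2-4\tau xR+2\tau^2\operatorname{Re}(\zeta^2)+4\tau^3x+\tau^4.$$

Now let $q=\kappa^{-1/2}$ and $\zeta=\sqrt{(z-\mu)/(z-L)}$. This maps $X$ onto the right half-plane, with $\infty\mapsto1$ and $0\mapsto q$. Moreover, $(1-q^2)^2\psi_L=|\zeta^2-1|^2$, which differs from $R^2$ by a harmonic function. For $0<u\le1$, set
$$\beta=\frac{u^5q\,(1-q^2)^2}{2\tau(1-u^2q^2)^2},\qquad\nu=\beta\,\delta_L,\qquad h=\beta\psi_L-\phi_{uq}(u\zeta).$$
Then $h\le\psi_\nu$. Since $G_{uq}(u\zeta)=G_q(\zeta)$, the function $h+G_q(\zeta)$ is harmonic. So $(\nu,h)$ is a certificate, and
$$\gamma^*\le\frac\beta{\sigma^2}+\phi_{uq}(u).\tag{12}$$

The choice $u=1$ gives $\gamma^*\le q/(2\tau\sigma^2)$, which is the first claim of Theorem 3.

Next take $u^2=1-\theta$, so that $\sigma^{-2}=u^{-4}-1$. As $q\to0$, the right side of (12) divided by $q$ tends to
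$$\frac{u-u^5}{2\tau}+2(1-u^2)^2+\frac{u(u^2-2\tau u-\tau^2)^2}{2\tau}=\frac{1-u^2}\tau-\tau(1-u)^3\le(1+\sqrt2)\,\theta.$$
This proves the bound on the upper limit. By Proposition 8, these certificates restrict every algorithm directly, without the use of Theorem 9.

### D.2 The exponent of AGNES

Suppose that, as $\kappa\to\infty$, we have $L\eta\to a\in(0,1)$, $L\alpha\to b>0$ and $1-\rho\sim2\epsilon$, where $\epsilon=\sqrt{b/\kappa}$. Assume that $2a+b<4$ and
$$\frac{2a^2+ab+2b}{a(4-2a-b)}<\frac1{\sigma^2}.\tag{13}$$
Fix $0<c_1<1$. We verify the hypotheses of Lemma 7 with $r=1+c_1\epsilon$ for large $\kappa$.

Here $H(w)=\eta+\rho\alpha/(1-\rho w)$, and $\rho r<1$. We have $T_\lambda=U/V$ with
$$U(w)=\lambda w\big(\eta(1-\rho w)+\rho\alpha\big),\qquad V(w)=(1-\rho w)D_\lambda(w)=(1-w)(1-\rho w)+U(w).$$
The leading coefficient of $V$ is $v_2=\rho(1-\lambda\eta)$. By the stability test for real quadratics, $V$ has no zero in $|w|\le r$ if $V(\pm r)>0$ and $v_2r^2<1$. In that case, the Yule–Walker equations give
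$$\|T_\lambda\|_r^2=\frac1{2(1-v_2r^2)}\Big(\frac{U(r)^2}{V(r)}+\frac{U(-r)^2}{V(-r)}\Big).\tag{14}$$

Uniformly in $\ell=\lambda/L\in[1/\kappa,1]$, we have
$$U(r)\sim\ell b,\qquad U(-r)\sim-\ell(2a+b),\qquad V(-r)=4-\ell(2a+b)+o(1),$$
$$V(r)=U(r)-\big(c_1(2-c_1)+o(1)\big)\epsilon^2,\qquad1-v_2r^2\ge\max\{\lambda\eta,\ 1-\rho r^2\}.$$
Also $1-\rho r^2\sim2(1-c_1)\epsilon$. Since $\ell b\ge\epsilon^2$, we get $V(r)\ge((1-c_1)^2-o(1))\,U(r)>0$. The stability test is therefore satisfied.

If $\ell\le\epsilon^{3/2}$, then (14) is $O(\ell/\epsilon)=o(1)$. Otherwise $V(r)\sim U(r)$, and (14) is at most
$$\frac1{2a}\Big(b+\frac{\ell(2a+b)^2}{4-\ell(2a+b)}\Big)+o(1)\le\frac{2a^2+ab+2b}{a(4-2a-b)}+o(1).$$
By (13), Lemma 7 applies. Letting $c_1\uparrow1$, we find that AGNES achieves the exponent $(1-o(1))\sqrt{b/\kappa}$.

It remains to check (13) for the two parameter choices in Theorem 3.

- For $a=2\theta(1-\theta)$ and $b=4\theta^2$, we have $2a+b=4\theta<4$, and the left side of (13) equals $(1-\theta)^{-2}-1=\sigma^{-2}$. It is increasing in $b$, so every smaller $b$ satisfies (13).
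- The parameters of Gupta et al. have $a=1/(1+\sigma^2)$ and $b=a^2$. Then (13) reads $\frac{a(4+a)}{4-2a-a^2}<\frac a{1-a}$, which is true.

By Theorem 2(b), no achievable exponent exceeds $\gamma^*$. Letting $b\uparrow4\theta^2$ in the first choice gives $\liminf_{\kappa\to\infty}\sqrt\kappa\,\gamma^*\ge2\theta$. ∎
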